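\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{mdef}{Definition}[section]
\newtheorem{mlem}{Lemma}[section]
\newtheorem{mprps}{Proposition}[section]
\newtheorem{mthm}{Theorem}[section]
\newtheorem{massum}{Assumptions}[section]
\theoremstyle{definition}
\newtheorem{mrmk}{Remark}[section]
\newtheorem{mex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Differential Games with Private Signals Driven by Two Controlled Knowledge Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
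We consider zero-sum differential games in which the controls determine how fast each player learns. The controls are observed and drive knowledge variables, whose speeds are bounded away from zero and do not depend on the hidden state. What a player knows at each level of these variables is given by an arbitrary increasing family of $\sigma$-fields of his own. For two knowledge variables (for instance, one per player) and bounded Lipschitz data, we prove that under Isaacs' condition the game has a value in random strategies with delay, whatever the two families are. Without Isaacs' condition, the upper and lower values with a common delay have the same limit as the delay vanishes. The convergence is uniform over all information structures, and so is the continuity of the limit with respect to a head start in learning. For more than two variables, and for private revelation triggered by hidden variables, we obtain the value under Isaacs' condition outside a countable set of head starts.
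\end{abstract}

\section*{Introduction}
This paper deals with two-player zero-sum differential games in which both players receive private signals, at a pace that depends on how they play. The dynamics are
\begin{equation}\label{dyn}
\left\{\begin{aligned}
&\dot x(t)=f\big(\theta_t,x(t),y(t),u(t),v(t)\big),&&x(0)=x_0\in\R^n,\\
&\dot y(t)=g\big(y(t),u(t),v(t)\big),&&y(0)=0\in\R^m.
\end{aligned}\right.
\end{equation}
The initial state $x_0$ and the process $(\theta_t)$ are defined on a probability space $(\Omega,\cF,\mathbb P)$. The coordinates of $g$ are positive, and we call those of $y$ the \emph{knowledge variables}. For a discount rate $\lambda>0$, the cost is
\begin{equation}\label{cost}
J(\omega,u,v)=\int_0^\infty e^{-\lambda t}\ell\big(\theta_t,x(t),y(t),u(t),v(t)\big)\,dt .
\end{equation}

Let $\FF=(\cF^1_y,\cF^2_y)_{y\in\R^m}$ consist of two families of sub-$\sigma$-fields of $\cF$, each increasing in $y$. The game $\mathcal G(\FF)$ has the following rules.
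\begin{enumerate}
\item Nature draws $\omega$ according to $\mathbb P$.
\item Player 1 selects $u$ to make the expected cost small, and Player 2 selects $v$ to make it large. Past controls are observed and remembered, so both players can compute $y(t)$.
\item At time $t$, Player $i$ privately knows the events of $\cF^i_{y(t)}$.
\item The data \eqref{dyn}, \eqref{cost}, $\mathbb P$ and $\FF$ are commonly known.
\end{enumerate}
A typical case is $m=2$, with $\cF^i_y$ depending only on $y^i$. Each player then accumulates knowledge of his own. He may pay to speed up his learning or to slow down that of his opponent, and the identity of the better informed player is decided by the play.

We take the idea of a knowledge variable from Wu \cite{Wu25}. There a scalar variable measures accumulated public knowledge, and the state is announced to both players when it crosses a threshold. The value is shown to exist for compactly supported priors, extending \cite{Wu18,Wu21}; the model goes back to repeated games with symmetric information \cite{KZ,Forges,NS}. Differential games with private signals received before the play were introduced in \cite{C07} and developed in \cite{CJQ,OB,JQ}; see \cite{BQRX} for games without Isaacs' condition. Private observation of a Markov chain or of a Brownian motion during the play is studied in \cite{CRRV,G19,GR}, and stopping games with general private filtrations in \cite{DMP}. In these works, a signal that arrives during the play is either public or arrives at a time that the controls do not affect. Information indexed by a controlled vector of clocks is classical for one player \cite{Mand}.

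Our aim is to prove that the value exists when signals are private and their timing is controlled. We assume that the data are bounded and Lipschitz and that the speeds $g^i$ are bounded away from zero. For $m=2$ we show, under Isaacs' condition, that $\mathcal G(\FF)$ has a value for \emph{every} $\FF$ (Theorem \ref{thm1}). No Markov, independence or continuity property of the signals is needed. Still for $m=2$, but without Isaacs' condition, the games with a common vanishing delay have a limit value, and a small head start in learning changes it little, uniformly in $\FF$ (Theorem \ref{thm2}). Thus an infinitesimal lead cannot be compounded into a definite gain, although it can be reinvested in learning at each of infinitely many signals.

The natural approach is to solve a discretized game and to imitate its optimal strategy by steering the real play toward an auxiliary one. This is the control with a guide of Krasovskii and Subbotin \cite{KS}, whose random version is Blackwell's approachability \cite{Bl}. Here the approach runs in a circle. To stay within his information, a player must read the other play with some lag $\delta$. The usual bound on the tracking error is then of order $\sqrt\delta$. An error of this size in $y$ shifts the arrival of the signals by $\sqrt\delta$, and so calls for a much longer lag.

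We let the lag vary instead. The two plays advance in turn, each until it has overtaken the other in every knowledge variable. In the plane, each coordinate of the gap between them changes by a bounded factor from one round to the next. We give the gap a price which depends on the \emph{logarithm} of the ratio of its coordinates. This price moves so slowly that outdated information suffices to compute it, and yet it is large enough to keep the gap small. The use of a slowly moving parameter tied to a logarithmic potential recalls the construction of Mertens and Neyman \cite{MN} for a different problem.

For $m\ge3$ our result is weaker: under Isaacs' condition, the value exists outside a countable set of head starts (Theorem \ref{thm3}). The same holds for a version of the game of \cite{Wu25} with hidden knowledge variables and private revelation (Theorem \ref{thm4}). We do not know whether the exceptional sets can be nonempty.

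Section 1 collects the assumptions, and Section 2 defines strategies and values. Section 3 introduces the discretized game and the alternating scheme. The main theorems are proved in Section 4, and the two extensions in Section 5.

\section{Preliminaries and Assumptions}
We write $|\cdot|$ for Euclidean norms and use superscripts for coordinates. Inequalities between vectors and the positive part $q^+$ are taken coordinatewise, and $\one=(1,\dots,1)$. We let $\N=\{0,1,\dots\}$ and denote by $\mathcal B$ the Borel $\sigma$-field of $[0,1]$.

\subsection{Dynamics and Payoff}
The following hypotheses are in force throughout.
\begin{massum}\label{ass}
\begin{enumerate}[label=\roman*)]
\item The action sets $\U,\V$ are compact metric spaces, $x_0$ is a random vector, and $(t,\omega)\mapsto\theta_t(\omega)$ is a measurable map into a Polish space $\Theta$.
\item The maps $f,g,\ell$ are bounded and continuous, and Lipschitz in $(x,y)$ uniformly in the other variables.
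\item There are constants with $0<a\le g^i\le b$ for $i=1,\dots,m$.
\end{enumerate}
\end{massum}
Let $\mathcal U,\mathcal V$ be the sets of measurable controls on $\R_+$ with values in $\U,\V$, endowed with the $L^1_{loc}$ topology. A \emph{play} is a pair $P=(u,v)\in\mathcal U\times\mathcal V$. Let $\mathcal H_t$ be the $\sigma$-field generated by the restriction of plays to $[0,t]$. The value $Y_t(P)$ of $y(t)$ along $P$ is $\mathcal H_t$-measurable. The cost $J(\omega,P)$ is bounded, measurable in $\omega$ and continuous in $P$.

\subsection{Information Structures}
An \emph{information structure} is a family $\FF=(\cF^1_y,\cF^2_y)_{y\in\R^m}$ of pairs of sub-$\sigma$-fields of $\cF$ such that $\cF^i_y\subset\cF^i_z$ whenever $y\le z$. For $\gamma\in\R$, the structure in which Player 1 has the \emph{head start} $\gamma$ is
\[
\FF^\gamma=\big(\cF^1_{y+\gamma\one},\ \cF^2_{y-\gamma\one}\big)_{y\in\R^m}.
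\]
The following examples have $m=2$. The case $m=1$ reduces to $m=2$ by adding a variable with speed $1$.

\begin{mex}[Private revelation]
Let $M_1,M_2$ be random thresholds, correlated in any way with $x_0$. Let $\cF^i_y$ be generated by the events $\{M_i\le y^i,\ (M_i,x_0)\in E\}$ with $E$ Borel. Player $i$ learns $x_0$ when his knowledge reaches $M_i$, and his opponent is not notified. If both players use $y^1$ and $M_1$, the revelation is public. This gives the game of \cite{Wu25} when the speed in that paper does not depend on the knowledge level: its hidden initial level $y_0$ becomes a constant coordinate of $x$, and $M_1=M_0-y_0$, where $M_0$ is its threshold.
\end{mex}

\begin{mex}[A learning race]
Let $\cF^i_y=\sigma(S_r:0\le r\le y^i)$ for an arbitrary process $S$, such as $S_r=rx_0+W_r$ with $W$ a Brownian motion. The players read the same stream of data, each at his own controlled speed.
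\end{mex}

\begin{mex}[Calendar time and a controlled source]
If $g^2\equiv1$, then $y^2(t)=t$. Each $\cF^i_y$ may combine a private observation of $\theta$ in real time with private signals from a source explored at speed $g^1$.
\end{mex}

\subsection{Isaacs' Condition and Elementary Costs}
We say that \emph{Isaacs' condition} holds if, for all $y,\pi\in\R^m$ and every finite family $(\theta_j,x_j,p_j,q_j)$ in $\Theta\times\R^n\times\R^n\times\R_+$, the function
\begin{equation}\label{IC}
(u,v)\longmapsto \pi\cdot g(y,u,v)+\sum_j\big(p_j\cdot f+q_j\ell\big)(\theta_j,x_j,y,u,v)
\end{equation}
has a saddle point in $\U\times\V$, with $u$ minimizing and $v$ maximizing. In the absence of $\theta$, this follows from the integral Isaacs condition of \cite{Wu25}, applied to finitely supported measures. It holds in particular when each of $f,g,\ell$ is the sum of a term without $v$ and a term without $u$. We assume it only where we say so.

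\begin{mdef}
A cost is \emph{elementary} if it equals $c^{\iota(\omega)}(T)$, where $T>0$, $\iota:\Omega\to\{1,\dots,N\}$ is measurable, and $(\xi,c)$ solves a deterministic finite-dimensional system
\begin{equation}\label{elem}
\dot\xi=F(\xi,y,u,v),\qquad \dot c=L(\xi,y,u,v)\in\R^N,\qquad c(0)=0,
\end{equation}
with $\xi(0)$ given. We require that $F,L$ be bounded, continuous and uniformly Lipschitz in $(\xi,y)$, that the first coordinate of $\xi(t)$ be $t$, and that $L=0$ when this coordinate is at least $T$.
\end{mdef}
For such a cost and $\zeta=(p,q,\pi)$ with $q\ge0$, we put
\[
K(\xi,y,\zeta;u,v)=p\cdot F(\xi,y,u,v)+q\cdot L(\xi,y,u,v)+\pi\cdot g(y,u,v).
\]
Let $H(\xi,y,\zeta)$ be the value in mixed strategies of the game with payoff $K(\xi,y,\zeta;\cdot,\cdot)$. For an elementary cost, Isaacs' condition means that all these games have saddle points in $\U\times\V$.

\begin{mlem}\label{approx}
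For every $\delta>0$ there is an elementary cost $J'$ such that
\[
\E\sup_P|J(\omega,P)-J'(\omega,P)|\le\delta .
\]
If Isaacs' condition holds for $J$, then $J'$ can be chosen to satisfy it.
\end{mlem}
\begin{proof}
Replace $e^{-\lambda t}$ by a bounded Lipschitz weight $\chi\ge0$ that vanishes from some time $T$ on, so that the cost changes by at most $\delta/3$. Let $\mathcal E=\R^n\times L^0([0,T];\Theta)$, a separable metric space for convergence in measure. For $(x,\vartheta)\in\mathcal E$, let $I(x,\vartheta)$ be the modified cost, as a function of the play, for the initial state $x$ and the path $\vartheta$. For $x,x'$ in a bounded set, Gronwall's lemma gives
\[
\|I(x,\vartheta)-I(x',\vartheta')\|_\infty\le C|x-x'|+C\int_0^T\sup\big|(f,\ell)(\vartheta_t,\cdot)-(f,\ell)(\vartheta'_t,\cdot)\big|\,dt,
\]
where the supremum is over a fixed compact set. Hence $I$ is bounded and continuous. Pairs in which $\vartheta$ is a step function are dense in $\mathcal E$. So there are finitely many such pairs $(x_j,\vartheta_j)_{j\le N}$ and a measurable index $\iota$ with $\E\|I(x_0,\theta)-I(x_\iota,\vartheta_\iota)\|_\infty\le\delta/3$.

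On short intervals around the jumps of $\vartheta_j$, interpolate $(f,\ell)(\vartheta_j(t),\cdot)$ linearly in $t$. The resulting maps $(f_j,\ell_j)$ are Lipschitz in $(t,x,y)$. By the same estimate, the costs change by at most $\delta/3$ if the intervals are short enough. Let $\xi$ consist of $t$ and the $N$ corresponding states, and take $F=(1,f_1,\dots,f_N)$ and $L=(\chi\ell_1,\dots,\chi\ell_N)$. Since the interpolation uses convex combinations, $K$ is a constant plus a function of the form \eqref{IC}.
\end{proof}

\section{Strategies and Value Functions}
\subsection{Strategies}
As in \cite{C07,Wu25}, the players react with a delay. Each of them randomizes by means of a private \emph{seed}, uniform on $[0,1]$. The two seeds and $\omega$ are independent. We freely regard a seed as a sequence of independent uniform variables.

\begin{mdef}\label{defstrat}
A \emph{strategy} of Player 1 with delay $\tau>0$ is a map $A:\Omega\times[0,1]\times(\mathcal U\times\mathcal V)\to\mathcal U$ such that, for all $t\ge0$ and $z\in\R^m$, the map
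\[
(\omega,r,P)\longmapsto A(\omega,r,P)|_{[0,t+\tau]}
\]
is $\cF^1_z\otimes\mathcal B\otimes\mathcal H_t$-measurable on the set $\{Y_t(P)\le z\}$. It is \emph{pure} if it does not depend on $r$. Strategies $B$ of Player 2 take values in $\mathcal V$ and use $\cF^2_z$.
\end{mdef}

\begin{mlem}\label{outcome}
For strategies $A,B$ and every $(\omega,r,r')$, exactly one play $P$ satisfies $P=(A(\omega,r,P),B(\omega,r',P))$. It depends measurably on $(\omega,r,r')$.
\end{mlem}
\begin{proof}
Let $\tau$ be the smaller of the two delays. Taking $z=bt\one$ in Definition \ref{defstrat} shows that the right-hand side on $[0,t+\tau]$ depends only on $P|_{[0,t]}$. The equation therefore determines $P$ on $[0,\tau]$, then on $[0,2\tau]$, and so on. Each step is a composition of measurable maps.
\end{proof}

\subsection{Value Functions}
We call the play of Lemma \ref{outcome} the \emph{outcome} of $(A,B)$, and denote its expected cost by $\mathcal J(A,B)$. The upper and lower values are
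\[
V^+(\FF)=\inf_A\sup_B\mathcal J(A,B),\qquad V^-(\FF)=\sup_B\inf_A\mathcal J(A,B),
\]
where each player chooses his own delay. For $h>0$, we write $V_h^\pm(\FF)$ for the same quantities when both players must use strategies with delay $h$. Clearly $V^-\le V^+$ and $V_h^-\le V_h^+$. Evaluated at $\FF^\gamma$, all four quantities are nonincreasing in $\gamma$. Replacing $J$ by the cost $J'$ of Lemma \ref{approx} changes each of them by at most $\delta$.

\section{The Guide and the Transfer of Strategies}\label{secguide}
In this section $m$ is arbitrary. We fix an elementary cost, a time step $\eta\in(0,1]$ and a precision $\eps>0$.

\subsection{A Discretized Game}
Let $Q$ be a compact set that contains $(\xi(t),y(t))$ for every play and every $t\le2T+1$. Choose a finite set $\U_\eps\subset\U$ such that each $u\in\U$ admits $u'\in\U_\eps$ with
\[
|(F,L,g)(\xi,y,u,v)-(F,L,g)(\xi,y,u',v)|\le\eps\qquad\text{for }(\xi,y)\in Q,\ v\in\V .
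\]
Choose $\V_\eps$ in the same way. There are probabilities $\alpha$ on $\U_\eps$ and $\beta$ on $\V_\eps$, which are Borel functions of $(\xi,y,\zeta)$, such that for $(\xi,y)\in Q$
\begin{equation}\label{select}
\begin{aligned}
\max_{v\in\V}K(\xi,y,\zeta;\alpha,v)&\le H(\xi,y,\zeta)+\eps|\zeta|,\\
\min_{u\in\U}K(\xi,y,\zeta;u,\beta)&\ge H(\xi,y,\zeta)-\eps|\zeta| .
\end{aligned}
\end{equation}
Indeed, it suffices to take Borel selections of a minimizer and of a maximizer of the respective left-hand sides. Under Isaacs' condition, we take $\alpha$ and $\beta$ to be Dirac masses.

In the game $\Gamma(\FF)$, the players simultaneously choose actions in $\U_\eps$ and $\V_\eps$ at each time in $\eta\N$, and hold them for a time $\eta$. A \emph{node} $\nu$ is a finite sequence of pairs of actions. It determines a knowledge level $y(\nu)$. A strategy $\sigma$ of Player 1 is a family of $\cF^1_{y(\nu)}\otimes\mathcal B$-measurable maps $\sigma_\nu:\Omega\times[0,1]\to\U_\eps$, and similarly for Player 2. If $\sigma_\nu$ may also depend on the action that the opponent chooses at $\nu$, we call $\sigma$ a \emph{counter-strategy}. We say that $\sigma$ \emph{guarantees} $w$ if the expected cost is at most $w$ (at least $w$, for Player 2) against every strategy of the opponent.

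\begin{mlem}\label{finite}
Both players have strategies in $\Gamma(\FF)$ that guarantee the same number $w(\FF)$, and $w(\FF^\gamma)$ is nonincreasing in $\gamma$. If $\cF^1_y=\cF^2_y$ for all $y$, then some number $\bar w$ is guaranteed both by a pure strategy of Player 1 and by a pure counter-strategy of Player 2.
\end{mlem}
\begin{proof}
We use realization plans \cite{vS} and, as in \cite{DMP}, weak compactness. Only the first $l=\lceil T/\eta\rceil$ stages affect the cost. For a node $\nu$ of length less than $l$, let $\phi_{\nu,u}(\omega)$ be the measure of the set of seeds for which $\sigma$ selects the actions of Player 1 recorded in $\nu$, and then $u$. Knowledge increases along the tree, so
\[
0\le\phi_{\nu,u}\in L^2\big(\cF^1_{y(\nu)}\big),\qquad \sum_u\phi_{\emptyset,u}=1,\qquad \sum_{u'}\phi_{\nu(u,v),u'}=\phi_{\nu,u}.
\]
Conversely, every such family comes from a strategy: play $u$ at $\nu$ with probability $\phi_{\nu,u}/\sum_{u'}\phi_{\nu,u'}$, and play a fixed action if the denominator is zero. These families form a convex weakly compact subset of a finite power of $L^2(\mathbb P)$. So do the analogous families $\psi$ of Player 2. The expected cost is
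\[
\sum_{\nu\text{ of length }l-1}\ \sum_{u,v}\E\big[\phi_{\nu,u}\,\psi_{\nu,v}\,J(\omega,\nu(u,v))\big].
\]
By Sion's theorem \cite{Sion}, a function on a product of two compact convex sets that is affine and continuous in each variable separately has a saddle point. This gives $w(\FF)$. Its monotonicity follows from the inclusions between the sets of strategies.

Now let $\cF^1_y=\cF^2_y$. Put $W_\nu=J(\omega,\nu)$ at the nodes of length $l$, and define backwards
\[
W_\nu=\min_u\max_v\E\big[W_{\nu(u,v)}\,\big|\,\cF^1_{y(\nu)}\big].
\]
For fixed seeds, the event that $\nu$ is reached and $(u,v)$ is played there belongs to $\cF^1_{y(\nu)}$. If Player 1 always selects a minimizing $u$, the expectation of $W$ at the current node is therefore nonincreasing from stage to stage. If Player 2 always answers the current $u$ by a maximizing $v$, it is nondecreasing. Take $\bar w=\E W_\emptyset$.
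\end{proof}

\subsection{The Alternating Scheme}
Fix also a delay $h\in(0,\eta]$ and a \emph{margin} $\kappa\in\R$. Consider a \emph{real} play $P=(u,v)$ with trajectory $(\xi,c,y)$, and a \emph{guide} play $\tilde P=(\tilde u,\tilde v)$ with trajectory $(\tilde\xi,\tilde c,\tilde y)$. Starting from $t_0=s_{-1}=0$, define for $k\ge0$
\begin{equation}\label{times}
\begin{aligned}
s_k&=\min\{s\in\eta\N:\ s>s_{k-1},\ \tilde y(s)\ge y(t_k)+\kappa\one\},\\
t_{k+1}&=h+\min\{t\in h\N:\ t\ge t_k,\ y(t)\ge\tilde y(s_k)+\kappa\one\}.
\end{aligned}
\end{equation}
These times are finite because $g^i\ge a$, and they increase to infinity. We write
\[
Z_k=(\xi_k,c_k,y_k,\tilde\xi_k,\tilde c_k,\tilde y_k)
\]
for the real state at time $t_k$ together with the guide state at time $s_k$.

Suppose that a covector $\zeta_k$ is given as a Borel function of $Z_k$; it will be specified later. Let $K_k(u,v)$, $\alpha_k$ and $\beta_k$ denote $K$, $\alpha$ and $\beta$ evaluated at $(\xi_k,y_k,\zeta_k)$. With independent uniform variables $(r_j)$ and $(\tilde r_j)$, consider two rules.
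\begin{enumerate}[label=(S\arabic*)]
\item On $[0,t_1)$, $u$ is a fixed action. On a step $[jh,(j+1)h)\subset[t_k,t_{k+1})$ with $k\ge1$, it is a constant drawn from $\alpha_{k-1}$ by means of $r_j$.
\item On $[0,s_1)$, $\tilde v$ is a fixed action of $\V_\eps$. On a step $[j\eta,(j+1)\eta)\subset[s_k,s_{k+1})$ with $k\ge1$, it is a constant drawn from $\beta_{k-1}$ by means of $\tilde r_j$.
\end{enumerate}
Let $\tilde u$ be produced by a strategy or counter-strategy $\sigma$ of the discretized game, and $v$ by a strategy $B$ of $\mathcal G(\FF)$. Together with (S1) and (S2), they determine both plays in the following order: the guide on $[0,s_0]$, the real play on $[t_0,t_1]$, the guide on $[s_0,s_1]$, the real play on $[t_1,t_2]$, and so on. We call $(P,\tilde P)$ the \emph{pair generated by} $(\sigma,B)$.

\begin{mlem}\label{admiss}
Let $\sigma$ be a strategy or counter-strategy of Player 1 in $\Gamma(\FF^\kappa)$. There is a strategy $A$ with delay $h$ in $\mathcal G(\FF)$ with the following property. For every strategy $B$ in $\mathcal G(\FF)$, in the pair generated by $(\sigma,B)$,
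\begin{enumerate}[label=\roman*)]
\item $P$ is the outcome of $(A,B)$;
\item $\tilde P$ is the outcome of $\sigma$ against some strategy $\sigma'$ of Player 2 in $\Gamma(\FF^\kappa)$.
\end{enumerate}
If $\sigma$ is pure and $\alpha,\beta$ are Dirac masses, then $A$ is pure.
\end{mlem}
\begin{proof}
\emph{Step 1: the strategy $A$.} Its seed $r$ consists of the seed of $\sigma$ and of $(r_j),(\tilde r_j)$. Given any real play $P$, construct a guide play from $\sigma$, (S2) and \eqref{times}. Let $A(\omega,r,P)$ be the control that (S1) then prescribes.

Fix $t$ and $z$. Let $\sigma^z$ agree with $\sigma$ at the nodes where $y(\nu)+\kappa\one\le z$, and play a fixed action elsewhere. All components of $\sigma^z$ are $\cF^1_z\otimes\mathcal B$-measurable. Let $P^t$ agree with $P$ on $[0,t]$ and use fixed actions afterwards. Assuming $Y_t(P)\le z$, we compare the constructions from $(\sigma,P)$ and from $(\sigma^z,P^t)$.

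If $t_{k+1}\le t+h$ in one of them, then in that construction
\[
\tilde y(s_k)+\kappa\one\le y(t_{k+1}-h)\le y(t)\le z .
\]
So the computation of $t_1,\dots,t_{k+1}$ and $Z_0,\dots,Z_k$ uses the real play only on $[0,t]$, and only nodes where $\sigma=\sigma^z$. It therefore gives the same result in the other construction. By (S1), the control on $[0,t+h]$ is determined by the seed, the times $t_{k+1}\le t+h$ and the corresponding $Z_k$. It is thus the same in both constructions. The second one is $\cF^1_z\otimes\mathcal B\otimes\mathcal H_t$-measurable, so $A$ is a strategy with delay $h$.

\emph{Step 2: the strategy $\sigma'$.} Its seed consists of the seed of $B$ and of $(r_j),(\tilde r_j)$, so it is independent of the seed of $\sigma$. Let $\nu$ be a node at time $s$, and extend it in any way to a guide play. Construct a real play from $B$, (S1) and \eqref{times}. Let $\sigma'_\nu$ be the action that (S2) then prescribes on $[s,s+\eta)$.

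Put $z=y(\nu)-\kappa\one$ and let $\tau$ be the delay of $B$. On $[j\tau,(j+1)\tau)$, let $B^z$ agree with $B$ if $Y_{j\tau}\le z$, and play a fixed action otherwise. Then $B^z|_{[0,(j+1)\tau]}$ is $\cF^2_z\otimes\mathcal B\otimes\mathcal H_{j\tau}$-measurable, so the construction can also be carried out with $B^z$. If $s_k\le s$ in one of the two constructions, then there
\[
y(t_k)\le\tilde y(s_k)-\kappa\one\le z .
\]
So the computation of $s_0,\dots,s_k$ and $Z_0,\dots,Z_k$ uses the guide only on $[0,s]$, and uses $B$ only where it agrees with $B^z$. As in Step 1, $\sigma'_\nu$ does not depend on the extension of $\nu$, and does not change when $B$ is replaced by $B^z$. It is therefore $\cF^2_z\otimes\mathcal B$-measurable, which is what $\Gamma(\FF^\kappa)$ requires.

\emph{Step 3: the outcomes.} Let $(P,\tilde P)$ be generated by $(\sigma,B)$. The construction of Step 1 applied to $P$ reproduces $\tilde P$. Hence $u=A(\omega,r,P)$, and i) follows from Lemma \ref{outcome}. The construction of Step 2 applied to $\tilde P$ reproduces $P$, which gives ii). Under the last hypothesis of the lemma, Step 1 uses no seed.
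\end{proof}

\section{Existence of the Value for Two Knowledge Variables}
This section contains our two main results. Assumptions \ref{ass} are in force in both.

\begin{mthm}\label{thm1}
Let $m=2$ and assume Isaacs' condition. Then $V^+(\FF)=V^-(\FF)$ for every information structure $\FF$. If $\cF^1_y=\cF^2_y$ for all $y$, then both players have pure $\delta$-optimal strategies for every $\delta>0$.
\end{mthm}

\begin{mthm}\label{thm2}
Let $m=2$; Isaacs' condition is not assumed. There are numbers $V(\FF)$, and a function $\varpi$ independent of $\FF$ with $\varpi(0+)=0$, such that for every information structure $\FF$
\[
\big|V_h^\pm(\FF^\gamma)-V(\FF)\big|\le\varpi(\eta)\qquad\text{whenever }0<h\le\eta,\ |\gamma|\le\eta .
\]
In particular $V_h^\pm(\FF)\to V(\FF)$ as $h\to0$, and $|V(\FF^\gamma)-V(\FF)|\le\varpi(|\gamma|)$ for $\gamma\ne0$. Under Isaacs' condition, $V(\FF)$ is the value of $\mathcal G(\FF)$.
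\end{mthm}

Until the final proof we work with an elementary cost, and take
\begin{equation}\label{param}
m=2,\qquad 0<h\le\eta\le\eta_0,\qquad \kappa=\eta,\qquad \eps=\frac1{\log(1/\eta)} .
\end{equation}
Here $\eta_0\le1/e$ is small, and so $\sqrt\eta\le\eps\le1$. The number $\eta_0$ and the constants $C$, which may change from line to line, depend only on $F,L,g,T$. They do not depend on $\eta$, $h$, $\FF$ or the plays.

\subsection{The Gap between the Two Plays}
In this subsection and the next, $(P,\tilde P)$ is an arbitrary pair of plays. With the times \eqref{times}, set
\[
D_k=\tilde y_k-y_k,\qquad d_k=\max(D_k^1,D_k^2),\qquad \delta_k=(t_{k+1}-t_k)+(s_{k+1}-s_k),
\]
and let $b'=1+2b$.

\begin{mlem}\label{gap}
We have $s_0+d_0\le C\eta$. For all $k\ge0$ and $i=1,2$,
\begin{equation}\label{eqgap}
\eta\le\min(D_k^1,D_k^2)\le b'\eta,\qquad \frac1C\le\frac{D^i_{k+1}}{D^i_k}\le C,\qquad \frac{d_k}C\le\delta_k\le Cd_k .
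\end{equation}
\end{mlem}
\begin{proof}
Put $E_k=y_{k+1}-\tilde y_k$. By \eqref{times}, all coordinates of $D_k$ and $E_k$ are at least $\eta$. Since $\kappa>0$, the inequality on $\tilde y$ that defines $s_k$ fails at $s_{k-1}$, and the inequality on $y$ that defines $t_{k+1}$ fails at $t_k$. By minimality, they fail at $s_k-\eta$ and at $t_{k+1}-2h$. Hence each of $D_k$ and $E_k$ has a coordinate at most $b'\eta$. As $D_0=\tilde y(s_0)$, we get $as_0\le b'\eta$ and $d_0\le bs_0$.

Let $D,E$ be two consecutive terms, in either order, of the sequence $D_0,E_0,D_1,E_1,\dots$ We have
\begin{equation}\label{sums}
D_k+E_k=y_{k+1}-y_k,\qquad E_k+D_{k+1}=\tilde y_{k+1}-\tilde y_k ,
\end{equation}
so the ratio of the two coordinates of $D+E$ lies in $[a/b,b/a]$. If $E^1\le b'\eta$, then $E^1\le b'D^2$. Otherwise $E^2\le b'\eta\le b'D^2$, and
\[
E^1\le\frac ba\,(D^2+E^2)\le\frac ba\,(1+b')\,D^2 .
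\]
In both cases $E^1\le CD^2$. By symmetry, also $E^2\le CD^1$, $D^2\le CE^1$ and $D^1\le CE^2$. Applying this to $(D_k,E_k)$ and to $(E_k,D_{k+1})$ gives the second estimate in \eqref{eqgap}. By \eqref{sums} and $a\le g^i\le b$, we also get $t_{k+1}-t_k\ge d_k/b$ and $\delta_k\le Cd_k$.
\end{proof}

Let $\bar k$ be the first index with $t_k+s_k\ge2T+1$. Since $t_1+s_1=s_0+\delta_0\le C\eta$, we have $\bar k\ge2$ if $\eta_0$ is small. For $k<\bar k$ we have $(\xi_k,y_k)\in Q$ and $d_k\le bs_k\le C$. Lemma \ref{gap} then gives
\begin{equation}\label{apriori}
t_k+s_k+d_k\le C\qquad(k\le\bar k).
\end{equation}

\subsection{The Tracking Estimate}
Define the errors
\[
\Delta_k=(\xi_k-\tilde\xi_k,\ c_k-\tilde c_k),\qquad e_k=\big(\xi_k-\tilde\xi_k,\ (c_k-\tilde c_k)^+\big).
\]
By \eqref{apriori}, there is a constant $C_1$, valid for all pairs of plays, with $|e_k|\sup|(F,L)|\le C_1$ for $k\le\bar k$. Define $C_2$ by $aC_2/(4b)=1+C_1/(2a)$, and put
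\[
\mu_k=C_2\,\eps\,\log\frac{D_k^2}{D_k^1}.
\]
We choose the covector $\zeta_k=(e_k,\pi_k)$, where $\pi_k\in\R^2$ is the solution of
\begin{equation}\label{price}
\pi_k^1-\pi_k^2=\mu_k,\qquad H\big(\xi_k,y_k,(e_k,\pi_k)\big)=0 .
\end{equation}
The first equation prices the gap. The second one allows us to compare a real round and a guide round of different lengths.

\begin{mlem}\label{lemprice}
System \eqref{price} has a unique solution, which is a continuous function of $Z_k$. Moreover,
\begin{align}
|\zeta_k|&\le C&&(k\le\bar k),\label{p1}\\
|\pi_{k+1}-\pi_k|&\le C(d_k+\eps)&&(k<\bar k),\label{p2}\\
-\pi_k\cdot D_k&\ge d_k-C\eps&&(k\le\bar k).\label{p3}
\end{align}
\end{mlem}
\begin{proof}
The solutions of $\pi^1-\pi^2=\mu$ are the vectors $\pi=\rho\one+(\mu^+,(-\mu)^+)$, where $\rho=\min(\pi^1,\pi^2)$. As a function of $\rho$, $K$ has slope $g^1+g^2\in[2a,2b]$. The difference quotients of $H$ in $\rho$ therefore lie in $[2a,2b]$, and $H$ has a unique zero. At $\rho=0$ we have $|H|\le C(|e|+|\mu|)$, so this zero satisfies a bound of the same form. On sets where $\zeta$ is bounded, $H$ is Lipschitz in all its arguments. Hence the solution $\pi$ is a bounded Lipschitz function of $(\xi,y,e,\mu)$ on sets where $(e,\mu)$ is bounded.

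By \eqref{eqgap} and \eqref{apriori}, $|\mu_k|\le C_2\eps\log(C/\eta)\le C$ for $k\le\bar k$. This proves \eqref{p1}. By \eqref{eqgap} again, $|\mu_{k+1}-\mu_k|\le C\eps$ and $|Z_{k+1}-Z_k|\le C\delta_k\le Cd_k$. This proves \eqref{p2}.

If $d_k<b'\sqrt\eta$, then \eqref{p3} follows from \eqref{p1} and $\sqrt\eta\le\eps$. Otherwise the larger coordinate of $D_k$ is at least $\eta^{-1/2}$ times the smaller one, so $|\mu_k|\ge C_2/2$. At $\rho=0$ we have $H\ge a|\mu_k|-C_1$. Hence
\[
\min(\pi_k^1,\pi_k^2)\le\frac{C_1}{2a}-\frac{a|\mu_k|}{2b}\le-1 .
\]
By the sign of $\mu_k$, the smaller coordinate of $\pi_k$ multiplies the larger coordinate of $D_k$. The other coordinate of $D_k$ is at most $b'\eta$. Thus $-\pi_k\cdot D_k\ge d_k-C\eta$.
\end{proof}

For $k\ge1$ define
\begin{equation}\label{regret}
R_k=\int_{t_k}^{t_{k+1}}K_{k-1}(u(t),v(t))\,dt-\int_{s_k}^{s_{k+1}}K_{k-1}(\tilde u(s),\tilde v(s))\,ds ,
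\end{equation}
and let $R=\max_{1\le j\le\bar k}\sum_{k=1}^{j-1}R_k\ge0$.

\begin{mprps}\label{track}
For every pair of plays and every $\omega$,
\[
J(\omega,P)-J(\omega,\tilde P)\le C\sqrt{\eps+R}.
\]
\end{mprps}
\begin{proof}
Put
\[
\Lambda_k=\tfrac12|e_k|^2-\pi_k\cdot D_k,\qquad S_k=\tfrac12|e_k|^2+d_k .
\]
By \eqref{p3}, $S_k\le\Lambda_k+C\eps$ for $k\le\bar k$. Since $t_1+s_1\le C\eta$, we also have $\Lambda_1\le C\eta$.

\emph{Step 1: one round.} Let $1\le k<\bar k$. By Lemma \ref{gap}, the numbers $d_{k-1}$, $d_k$, $d_{k+1}$, $\delta_{k-1}$ and $\delta_k$ are comparable up to a constant factor. The function $(p,q)\mapsto\frac12|p|^2+\frac12|q^+|^2$ has a $1$-Lipschitz gradient, which equals $e_k$ at $\Delta_k$. As $|e_k-e_{k-1}|$ and $|\Delta_{k+1}-\Delta_k|$ are at most $Cd_k$,
\begin{equation}\label{one1}
\tfrac12|e_{k+1}|^2-\tfrac12|e_k|^2\le e_{k-1}\cdot(\Delta_{k+1}-\Delta_k)+Cd_k^2 .
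\end{equation}
By \eqref{p2}, both $\pi_k$ and $\pi_{k+1}$ are within $C(d_k+\eps)$ of $\pi_{k-1}$. Hence
\begin{equation}\label{one2}
-\pi_{k+1}\cdot D_{k+1}+\pi_k\cdot D_k\le-\pi_{k-1}\cdot(D_{k+1}-D_k)+Cd_k(d_k+\eps).
\end{equation}
By the equations of motion, the first terms on the right of \eqref{one1} and \eqref{one2} add up to
\[
\int_{t_k}^{t_{k+1}}K(\xi,y,\zeta_{k-1};u,v)\,dt-\int_{s_k}^{s_{k+1}}K(\tilde\xi,\tilde y,\zeta_{k-1};\tilde u,\tilde v)\,ds .
\]
In these integrals, $y$ and $\tilde y$ are within $Cd_k$ of $y_{k-1}$, while $\xi$ and $\tilde\xi$ are within $|e_k|+Cd_k$ of $\xi_{k-1}$. The speed $g$ does not depend on $\xi$. Replacing the states by $(\xi_{k-1},y_{k-1})$ therefore changes each integrand by at most
\[
C|e_{k-1}|\,(|e_k|+d_k)+C|\pi_{k-1}|\,d_k\le CS_k .
\]
Using $d_k\le C\delta_k$, we conclude that
\begin{equation}\label{one3}
\Lambda_{k+1}-\Lambda_k\le R_k+C\delta_k(S_k+\eps).
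\end{equation}

\emph{Step 2: summation.} By \eqref{apriori}, $\sum_{k<\bar k}\delta_k\le C$. Summing \eqref{one3} gives
\[
S_j\le R+C\eps+C\sum_{k=1}^{j-1}\delta_kS_k\qquad(1\le j\le\bar k).
\]
The discrete Gronwall lemma yields $|e_{\bar k}|^2\le2S_{\bar k}\le C(\eps+R)$.

Time is a coordinate of $\xi$, so $|t_{\bar k}-s_{\bar k}|\le|e_{\bar k}|$. If $|e_{\bar k}|\le1$, both times are thus at least $T$. Then $c_{\bar k}=c(T)$ and $\tilde c_{\bar k}=\tilde c(T)$, so every coordinate of $c(T)-\tilde c(T)$ is at most $|e_{\bar k}|$. If $|e_{\bar k}|>1$, these coordinates are at most $C|e_{\bar k}|$ because the costs are bounded. The claim follows in both cases.
\end{proof}

\subsection{Proof of the Main Theorems}
The next proposition says that Player 1 can nearly obtain in the real game what he could obtain in the discretized game with a head start.

\begin{mprps}\label{transfer}
Let the strategy $\sigma$ of Player 1 guarantee $w$ in $\Gamma(\FF^\eta)$, and let $A$ be given by Lemma \ref{admiss}. Then
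\[
\mathcal J(A,B)\le w+C\sqrt\eps
\]
for every strategy $B$ with delay $h$ in $\mathcal G(\FF)$. Under Isaacs' condition, this holds for $B$ with any delay, and $\sigma$ may be a counter-strategy.
\end{mprps}
\begin{proof}
Let $(P,\tilde P)$ be generated by $(\sigma,B)$. By Lemma \ref{admiss}, $\E J(\omega,P)=\mathcal J(A,B)$ and $\E J(\omega,\tilde P)\le w$. By Proposition \ref{track} and Jensen's inequality, it suffices to show that $\E R\le C\eps$. For $k<\bar k$, the relations \eqref{select}, \eqref{price} and \eqref{p1} give
\begin{equation}\label{signs}
\max_vK_k(\alpha_k,v)\le C\eps,\qquad \min_uK_k(u,\beta_k)\ge-C\eps .
\end{equation}
Under Isaacs' condition, $\alpha_k$ and $\beta_k$ are Dirac masses. Then $R_k\le C\eps\delta_k$ whatever $v$ and $\tilde u$ are, and so $R\le C\eps$.

In the general case, fix $\omega$ and the seeds of $\sigma$ and $B$. List the real steps (of length $h$) and the guide steps (of length $\eta$) in the order in which they are generated. The preceding steps determine which step comes next, the index $k$ of its round, the covector $\zeta_{k-1}$, and whether $k<\bar k$. They also determine $v$ on a real step, because $B$ has delay $h$, and $\tilde u$ on a guide step. The variable $r_j$ or $\tilde r_j$ used at the step is independent of the preceding steps.

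Consider the contribution of a step to $\sum_{1\le k<\bar k}R_k$. Its absolute value is at most $C$ times the length of the step. By \eqref{signs}, its conditional mean is at most $C\eps$ times this length. The lengths are at most $\eta$, and their sum is at most $C$. The centered contributions thus form a martingale whose second moment is at most $C\eta$. Doob's inequality gives $\E R\le C\eps+C\sqrt\eta\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Exchanging the players and replacing $L$ by $-L$ preserves all our hypotheses, including Isaacs' condition, and reverses the sign of head starts. So Proposition \ref{transfer} has a counterpart for Player 2. With Lemma \ref{finite}, we obtain for an elementary cost and every $\FF$
\begin{equation}\label{sandwich}
w(\FF^{-\eta})-C\sqrt\eps\le V_h^-(\FF)\le V_h^+(\FF)\le w(\FF^{\eta})+C\sqrt\eps .
\end{equation}
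Under Isaacs' condition, the same holds with $V^\pm$ in place of $V_h^\pm$. Apply \eqref{sandwich} to $\FF^\gamma$ with $|\gamma|\le\eta$, and use $w(\FF^{\gamma+\eta})\le w(\FF)\le w(\FF^{\gamma-\eta})$. This gives
\begin{equation}\label{rate}
\big|V_h^\pm(\FF^\gamma)-w(\FF)\big|\le\frac{C}{\sqrt{\log(1/\eta)}}\qquad(0<h\le\eta,\ |\gamma|\le\eta),
\end{equation}
and the same bound for $V^\pm(\FF)$ under Isaacs' condition.

We now return to the cost \eqref{cost}. Consider the set of all numbers $V_h^\pm(\FF^\gamma)$ with $0<h\le\eta$ and $|\gamma|\le\eta$; under Isaacs' condition, add $V^+(\FF)$ and $V^-(\FF)$ to it. Let $\varpi(\eta)$ be the supremum over $\FF$ of the diameter of this set. Lemma \ref{approx} and \eqref{rate} give $\limsup_{\eta\to0}\varpi(\eta)\le2\delta$ for every $\delta>0$, so $\varpi(0+)=0$. As $\eta\downarrow0$, the closures of these sets decrease to a single point $V(\FF)$. This proves Theorem \ref{thm2} and the first assertion of Theorem \ref{thm1}.

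Finally, assume Isaacs' condition and $\cF^1_y=\cF^2_y$. For the cost $J'$ of Lemma \ref{approx}, take the pure strategy and the pure counter-strategy of Lemma \ref{finite}. They still guarantee $\bar w$ in $\Gamma(\FF^\eta)$ and in $\Gamma(\FF^{-\eta})$, respectively. Lemma \ref{admiss} and Proposition \ref{transfer} turn them into pure strategies of $\mathcal G(\FF)$, which guarantee $\bar w+\delta+C\sqrt\eps$ for Player 1 and $\bar w-\delta-C\sqrt\eps$ for Player 2. Both are therefore $2(\delta+C\sqrt\eps)$-optimal. It remains to take $\delta$ small, and then $\eta$ small.
\end{proof}

\begin{mrmk}
Lemma \ref{gap} is specific to the plane. In $\R^3$, neglecting $\eta$, the gap $(d,0,0)$ becomes $(d,d,0)$ after a real increment $(d,d,d)$ and a guide increment $(d,2d,d)$. One coordinate has then grown by an unbounded factor in a single round.
\end{mrmk}

\section{More Knowledge Variables and Hidden Ones}
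With a negative margin, the two plays of the alternating scheme advance in step, and the classical estimate of \cite{KS} applies in any dimension. This gives the value outside a countable set.

\begin{mthm}\label{thm3}
Let $m$ be arbitrary and assume Isaacs' condition. For every information structure $\FF$, the game $\mathcal G(\FF^\gamma)$ has a value for all $\gamma\in\R$ outside a countable set.
\end{mthm}
\begin{proof}
Fix $\gamma>0$ and an elementary cost. In Section \ref{secguide}, take $h=\eps=\eta$, $\kappa=-\gamma$ and
\[
\zeta_k=\big(\xi_k-\tilde\xi_k,\ (c_k-\tilde c_k)^+,\ y_k-\tilde y_k\big).
\]
Let $\sigma$ guarantee $w(\FF^{-\gamma})$ in $\Gamma(\FF^{-\gamma})$, and consider the pair generated by $\sigma$ and any $B$. We have $s_0=\eta$ and $|\zeta_0|\le C\eta$. Let $k<\lceil T/\eta\rceil$ and suppose that
\begin{equation}\label{lock}
|y_j-\tilde y_j|\le\gamma-b\eta\qquad\text{for all }j\le k .
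\end{equation}
Then \eqref{times} gives $t_j=j\eta$ and $s_j=(j+1)\eta$ for $j\le k+1$. In particular $|\zeta_1|\le C\eta$. For $1\le j\le k$, the two integrals in $R_j$ are over intervals of equal length, so \eqref{select} gives $R_j\le C\eta^2$. Arguing as for \eqref{one1}, with $y-\tilde y$ included among the errors, and replacing the states by $(\xi_{j-1},y_{j-1})$, we obtain
\[
\tfrac12|\zeta_{j+1}|^2-\tfrac12|\zeta_j|^2\le R_j+C\eta\big(|\zeta_j|^2+\eta\big).
\]
Hence $|\zeta_{k+1}|^2\le C\eta$, with $C$ independent of $k$ and $\eta$. For $\eta$ small, \eqref{lock} thus propagates by induction up to $k=\lceil T/\eta\rceil$. It follows that $J(\omega,P)\le J(\omega,\tilde P)+C\sqrt\eta$, and Lemma \ref{admiss} yields
\[
V^+(\FF)\le w(\FF^{-\gamma})+C\sqrt\eta .
\]
Exchanging the players gives $V^-(\FF)\ge w(\FF^\gamma)-C\sqrt\eta$. Apply the first inequality to $\FF^\gamma$ and the second to $\FF^{-\gamma}$, and let $\eta\to0$. We get $V^+(\FF^\gamma)\le V^-(\FF^{-\gamma})$, and Lemma \ref{approx} extends this to the cost \eqref{cost}.

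Since $\FF$ and $\gamma>0$ are arbitrary, $V^+(\FF^\gamma)\le V^-(\FF^{\gamma'})$ for all real $\gamma'<\gamma$. The value therefore exists at every continuity point of the monotone function $\gamma\mapsto V^-(\FF^\gamma)$.
\end{proof}

The same argument covers knowledge variables that are hidden, as in \cite{Wu25}, and whose speeds may depend on the whole hidden state. Suppose that $f$ and $\ell$ depend only on $(x,u,v)$ and that $g\equiv1$, so that $y$ plays no role. Let $\Omega=X$ be a compact subset of $\R^n$, with $x_0(\omega)=\omega$. Let $x^{n_1}$ and $x^{n_2}$ be two coordinates of $x$, possibly the same, with $a\le f^{n_i}\le b$.

In the game $\mathcal G(M_1,M_2)$, Player $i$ is privately told $x_0$ as soon as $x^{n_i}(t)\ge M_i$. Since the controls are observed, this amounts to telling him the current state. In a strategy with delay $\tau$, the control on $[0,t+\tau]$ is a measurable function of $x_0$, the seed and the play on $[0,t]$. It must take the same value at all $x_0$ that this play has not revealed to the player by time $t$.

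\begin{mthm}\label{thm4}
In this setting, assume Isaacs' condition. For all $M_1,M_2\in\R$, the game $\mathcal G(M_1-\gamma,M_2+\gamma)$ has a value for all $\gamma\in\R$ outside a countable set.
\end{mthm}
\begin{proof}
Let $Y_t(P)\in C(X;\R^2)$ be the map $x_0\mapsto(x^{n_1}(t),x^{n_2}(t))$, and order $C(X;\R^2)$ pointwise. For $z\in C(X;\R^2)$, let $\cF^i_z$ be generated by the Borel subsets of $\{z^i\ge M_i\}$. With these objects, Definition \ref{defstrat} describes exactly the strategies above. Indeed, for one inclusion take $z$ to be a large constant, and then $z=Y_t(P)$. For the other, note that on $\{Y_t\le z\}$ no point of $\{z^i<M_i\}$ has been revealed to Player $i$. The structure $\FF^\gamma$ corresponds to the thresholds $(M_1-\gamma,M_2+\gamma)$.

Lemmas \ref{outcome}, \ref{finite} and \ref{admiss} use only that the index of the information is $\mathcal H_t$-measurable and increases at a rate between $a$ and $b$. They remain valid when $Y$ replaces $y$ in the $\sigma$-fields and in \eqref{times}.

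Given $\gamma>0$ and an elementary cost from Lemma \ref{approx}, append to $\xi$ the trajectories issued from a finite net of $X$. The function $K$ is still a constant plus a function of the form \eqref{IC}. The flow is Lipschitz in $x_0$ on bounded time intervals, uniformly in the play. For a fine enough net, we thus have
\[
\|Y_t(P)-Y_s(\tilde P)\|_\infty\le|\xi(t)-\tilde\xi(s)|+\gamma/2\qquad(t,s\le T+2),
\]
where the norm is the maximum over $X$ and over the two coordinates. For small $\eta$, the bound $|\zeta_j|^2\le C\eta$ therefore implies \eqref{lock} with $Y$ in place of $y$. The rest of the proof of Theorem \ref{thm3} is unchanged.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bl} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956).
\bibitem{BQRX} R. Buckdahn, M. Quincampoix, C. Rainer and Y. Xu, Differential games with asymmetric information and without Isaacs' condition, \emph{Internat. J. Game Theory} 45 (2016); arXiv:1407.4368.
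\bibitem{C07} P. Cardaliaguet, Differential games with asymmetric information, \emph{SIAM J. Control Optim.} 46 (2007).
\bibitem{CJQ} P. Cardaliaguet, C. Jimenez and M. Quincampoix, Pure and random strategies in differential game with incomplete informations, \emph{J. Dyn. Games} 1 (2014).
\bibitem{CRRV} P. Cardaliaguet, C. Rainer, D. Rosenberg and N. Vieille, Markov games with frequent actions and incomplete information: the limit case, \emph{Math. Oper. Res.} 41 (2016).
\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski, On the value of non-Markovian Dynkin games with partial and asymmetric information, \emph{Ann. Appl. Probab.} 32 (2022); arXiv:2007.10643.
\bibitem{Forges} F. Forges, Infinitely repeated games of incomplete information: symmetric case with random signals, \emph{Internat. J. Game Theory} 11 (1982).
\bibitem{G19} F. Gensbittel, Continuous-time Markov games with asymmetric information, \emph{Dyn. Games Appl.} 9 (2019); arXiv:1802.08536.
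\bibitem{GR} F. Gensbittel and C. Rainer, A two-player zero-sum game where only one player observes a Brownian motion, \emph{Dyn. Games Appl.} 8 (2018); arXiv:1610.02955.
\bibitem{JQ} C. Jimenez and M. Quincampoix, Hamilton Jacobi Isaacs equations for differential games with asymmetric information on probabilistic initial condition, \emph{J. Math. Anal. Appl.} 457 (2018).
\bibitem{KZ} E. Kohlberg and S. Zamir, Repeated games of incomplete information: the symmetric case, \emph{Ann. Statist.} 2 (1974).
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.
\bibitem{Mand} A. Mandelbaum, Continuous multi-armed bandits and multiparameter processes, \emph{Ann. Probab.} 15 (1987).
\bibitem{MN} J.-F. Mertens and A. Neyman, Stochastic games, \emph{Internat. J. Game Theory} 10 (1981).
\bibitem{NS} A. Neyman and S. Sorin, Equilibria in repeated games of incomplete information: the general symmetric case, \emph{Internat. J. Game Theory} 27 (1998).
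\bibitem{OB} M. Oliu-Barton, Differential games with asymmetric and correlated information, \emph{Dyn. Games Appl.} 5 (2015); arXiv:1403.7498.
\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958).
\bibitem{vS} B. von Stengel, Efficient computation of behavior strategies, \emph{Games Econom. Behav.} 14 (1996).
\bibitem{Wu18} X. Wu, Existence of value for a differential game with incomplete information and revealing, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{Wu21} X. Wu, Differential games with incomplete information and with signal revealing: the symmetric case, \emph{Dyn. Games Appl.} 11 (2021).
\bibitem{Wu25} X. Wu, A differential game with symmetric incomplete information on probabilistic initial condition and with signal revelation, arXiv:2512.24640.
\end{thebibliography}
\end{document}
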